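# The Measurement Region of Kronecker Compressed Sensing for Graded and Layered Random Supports, With Application to Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rows each factor of a Kronecker-structured dictionary needs for sparse recovery. We answer this for two families of random supports, called graded and layered, which together include the standard, hierarchical and Kronecker-supported models. As the dimensions grow, we determine the region of feasible per-mode measurement rates up to its boundary. Inside the region, if every factor has the unique representation property and the amplitudes are generic, the signal is with high probability the unique sparsest solution of the noiseless system. Outside it, for Gaussian amplitudes, no factors and no estimator give vanishing error, even if the support is known. For Gaussian amplitudes and Gaussian or steering-vector factors, the global minimizer of the sparse Bayesian learning (SBL) cost, followed by thresholding and a ridge fit, attains any target error inside the region at a noise level independent of the dimension. With designed factors and exact arithmetic, noiseless recovery inside the region takes almost linear time. Finally, for a fixed number $I\ge2$ of modes of length $N$, the noisy Kronecker-structured SBL cost always has at most $e^{O(N\log N)}$ strict local minima, while on some instances the classical cost has $e^{\Omega(N^I)}$.

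## I. Introduction

Multidimensional signals in imaging and wireless channel estimation are often measured one mode at a time [1], [2]. The resulting model is
$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf H=\otimes_{i=1}^I\mathbf H_i,\qquad \mathbf H_i\in\mathbb C^{M_i\times N_i},\tag{1}$$
where $\mathbf x$ is sparse, $\mathbf n$ is noise and $M_i\le N_i$. There are $\bar M=\prod_iM_i$ measurements and $\bar N=\prod_iN_i$ unknowns. Each mode uses a different resource, such as antennas, pilots or surface configurations. A designer therefore needs to know which rate vectors $\mathbf R=(M_i/N_i)_{i=1}^I$ permit recovery.

He and Joseph [1] study (1) using sparse Bayesian learning (SBL) [3] and its Kronecker-structured version, KroSBL. They explain the advantage of KroSBL by comparing upper bounds on the numbers of local minima of the two costs. Both bounds assume that $\mathbf H$ has the unique representation property (URP), meaning that any $\bar M$ of its columns are independent. However, a nontrivial Kronecker product never has the URP. If $I\ge2$, all $M_i\ge2$ and some $M_i<N_i$, then $M_i+1\le\bar M$ columns that differ only in mode $i$ are dependent; see also [4]. This leaves open what the product inherits from URP factors, and what the Kronecker prior gains.

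Restricted isometry analyses give uniform sufficient conditions for the standard, hierarchical and Kronecker-supported models [2], [5], [6], but no sharp thresholds. For two random binary factors and well-spread supports, $\ell_1$ minimization comes within logarithmic factors of the counting bound [7]. For unstructured dictionaries, the threshold rate equals the density of the support [8].

The closest work is by Pfister, Sprumont and Zémor [9], who show that tensoring preserves the performance of codes under independent erasures. For i.i.d. supports, our rank formula is essentially the statement that products of MDS codes achieve erasure capacity, and we claim no novelty for that case. Structured supports are different, because they lead to a whole family of constraints on $\mathbf R$. Deciding which patterns are independent is the maximal recoverability problem of [10]. We solve its first-order version for two random families, in a form that also controls noise.

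*Our contributions:*

- *Measurement region:* For graded and layered supports, we compute the expected rank of the active columns to first order. It is the same for all URP factors, and no other factors do better. This gives the region of noiseless recovery for generic amplitudes, with a matching converse for Gaussian amplitudes (Theorems 1 and 2).
- *Fast recovery:* We construct factors and a decoder that attain the interior of the region in $\bar N^{1+o(1)}$ exact arithmetic operations, for noiseless data and generic amplitudes (Theorem 3).
- *Stable recovery by SBL:* For Gaussian amplitudes and Gaussian or steering-vector factors, the global SBL minimizer attains the interior of the region at a small noise level that does not depend on the dimension (Theorem 4).
- *Local minima:* We bound the number of strict local minima of the noisy KroSBL cost for all dictionaries and data, and give instances where classical SBL has exponentially more (Theorem 5).

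The first three results rest on one principle: for every nondecreasing supermodular cost, a feasible random support is no worse on average than a Kronecker support.

*Notation:* We write $[n]=\{1,\dots,n\}$. The columns $\mathbf h_\alpha$ of $\mathbf H$ are indexed by $\alpha\in\mathcal G=\prod_i[N_i]$, and $\mathbf H_T$ is the submatrix indexed by $T$. For $A\subseteq[I]$, put $\alpha_A=(\alpha_i)_{i\in A}$ and $r_A=\prod_{i\in A}r_i$. The box $\prod_i[0,r_i]$ is $[\mathbf 0,\mathbf r]$. A Bernoulli($q$) subset contains each element independently with probability $q$. Matrix norms are spectral norms, and $t_+=\max\{t,0\}$.

## II. Random Support Models

Let $S$ be the support of $\mathbf x$. The *Kronecker support* with densities $\mathbf q$ is $B(\mathbf q)=B_1\times\dots\times B_I$, where the $B_i\subseteq[N_i]$ are independent Bernoulli($q_i$) subsets. We generalize it in two ways. Each model has a *deficiency* $\Delta(\mathbf r)\ge0$, defined for $\mathbf r\in(0,1]^I$.

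### A. Graded supports

Here some indices of each mode are more active than others. Let $W:[0,1]^I\to[0,1]$ be nonincreasing in every coordinate. Give each index $n$ of mode $i$ an independent uniform level $U_i(n)\in[0,1]$, and put $U(\alpha)=(U_i(\alpha_i))_i$. Given the levels, include each $\alpha$ in $S$ independently with probability $W(U(\alpha))$.

A set $\Omega\subseteq[0,1]^I$ is a *lower set* if $\mathbf u\in\Omega$ implies $[\mathbf 0,\mathbf u]\subseteq\Omega$. Define
$$\Delta(\mathbf r)=\sup_{\Omega\text{ lower}}\Big\{\int_\Omega W-\operatorname{vol}(\Omega\cap[\mathbf 0,\mathbf r])\Big\}.\tag{2}$$
The support $B(\mathbf q)$ is graded, with $W$ the indicator of $[\mathbf 0,\mathbf q]$.

### B. Layered supports

Here entries, fibers and slices can all be switched off. For each nonempty $J\subseteq[I]$, fix $p_J\in(0,1]$ and draw independent Bernoulli($p_J$) variables $\xi^J(\alpha_J)$. Let $S=\{\alpha:\xi^J(\alpha_J)=1\text{ for all }J\}$. Define
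$$\pi_A=\prod_{J:J\cap A\ne\emptyset}p_J,\qquad \Delta(\mathbf r)=\pi_{[I]}\max_{A\subseteq[I]}\Big(1-\frac{r_A}{\pi_A}\Big).\tag{3}$$

### C. The measurement region

In both families, $\Delta$ is continuous and nonincreasing. The *measurement region* is $\{\mathbf r:\Delta(\mathbf r)=0\}$. We call $\mathbf r$ *strictly feasible* if $\Delta((1-\epsilon)\mathbf r)=0$ for some $\epsilon\in(0,1)$. Every interior point of the region is strictly feasible. The table lists some layered models, with unlisted $p_J$ equal to one.

| Model | Parameters | Region |
|---|---|---|
| Standard | $p_{[I]}=\rho$ | $\prod_iR_i\ge\rho$ |
| Kronecker | $p_{\{i\}}=c_i$ | $R_i\ge c_i$ for all $i$ |
| Hierarchical | $p_{[i]}=c_i$ | $\prod_{j\ge i}R_j\ge\prod_{j\ge i}c_j$ for all $i$ |
| Pairwise, $I=3$ | $p_J=p$ for all pairs $J$ | $R_i\ge p^2$ for all $i$, and $R_1R_2R_3\ge p^3$ |

Graded supports have constraints that no single slice reveals. Take $I=2$ and $R_1=R_2=R$, with $W=1/2$ on $\Omega=\{\min(u_1,u_2)\le0.1\}$ and $W=0$ elsewhere. No row or column has expected density above $1/2$, and the overall density is $0.095$. Nevertheless, (2) forces $R\ge0.525$.

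We use two amplitude models. The amplitudes are *Gaussian* if, given $S$, $\mathbf x_S\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. They are *generic* if, given $S$, the vector $\mathbf x_S$ lies in each fixed proper subspace of $\mathbb C^S$ with probability zero. Generic amplitudes include all those with a joint density. They also include $\mathbf x=\otimes_i\mathbf x_i$ when the nonzero entries of the $\mathbf x_i$ have a joint density.

## III. Recovery Limits of Kronecker Dictionaries

### A. Comparison with Kronecker supports

For a set function $f$, let $\partial_\alpha f(T)=f(T\cup\{\alpha\})-f(T\setminus\{\alpha\})$. The function is *supermodular* if these increments are nondecreasing in $T$.

**Proposition 1.** *Let $S$ be graded or layered, and let $f$ be supermodular with increments in $[0,L]$. For every $\mathbf r\in(0,1]^I$,*
$$\mathbb Ef(S)\le\mathbb Ef(B(\mathbf r))+L\bar N\Delta(\mathbf r).\tag{4}$$
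*Moreover, suppose $\Delta((1-\epsilon)\mathbf r)=0$, and let $Z\subseteq\mathcal G$ be an independent Bernoulli($\zeta$) subset with $\zeta=(\epsilon/2)^Ir_{[I]}$. Then*
$$\mathbb Ef(S\cup Z)\le\mathbb Ef\big(B((1-\epsilon/2)\mathbf r)\big).\tag{5}$$

*Proof.* See Appendix A. ∎

On a Kronecker support the dictionary factorizes, so the right-hand sides can be evaluated one mode at a time.

### B. Rank and exact recovery

Let $\nu(T)=|T|-\operatorname{rank}\mathbf H_T$ and $\eta=\sum_i1/(2\sqrt{M_i})$.

**Theorem 1.** *Let $S$ be graded or layered. If every $\mathbf H_i$ has the URP, then*
$$\bar N\Delta(\mathbf R)-\eta\bar M\le\mathbb E\nu(S)\le\bar N\Delta(\mathbf R)+\eta\bar M.$$
*The lower bound holds for arbitrary factors.*

*Proof.* See Appendix B. ∎

Call $T$ *identifiable* if $\mathbf H_{T\cup\{\alpha\}}$ has full column rank for every $\alpha\in\mathcal G$. Subsets of identifiable sets are identifiable.

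**Theorem 2.** *Let $S$ be graded or layered.*

*(a) Suppose every $\mathbf H_i$ has the URP and $\Delta((1-\epsilon)\mathbf R)=0$ for some $\epsilon\in(0,1)$. Then $S$ is identifiable with probability at least*
$$1-\bar N(2/\epsilon)^I\sum_{i=1}^Ie^{-\epsilon^2M_i/8}.\tag{6}$$
*On this event, for generic amplitudes, $\mathbf x$ is almost surely the unique sparsest solution of $\mathbf H\mathbf z=\mathbf H\mathbf x$.*

*(b) For arbitrary factors, Gaussian amplitudes and independent noise (possibly zero), every estimator $\hat{\mathbf x}(\mathbf y,S)$ satisfies*
$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2\ge\bar N\Delta(\mathbf R)-\eta\bar M.$$

*Proof.* See Appendix B. ∎

For fixed $I$ and $\epsilon$, the probability (6) tends to one when $\min_iM_i/\log\bar N\to\infty$. The decoder in (a) knows nothing about the support model, whereas the estimator in (b) knows the support itself. The two bounds still meet at the boundary of the region.

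### C. Recovery in almost linear time

**Theorem 3.** *Fix $I$ and $\mathbf R^*\in(0,1)^I$, and let $N_i=N\to\infty$. There are explicit factors with $\mathbf R\to\mathbf R^*$ and a decoder, both depending only on $(\mathbf R^*,N)$, with the following properties. The decoder uses $\bar N^{1+o(1)}$ exact arithmetic operations and zero tests. For every fixed graded or layered model for which $\mathbf R^*$ is strictly feasible, and for generic amplitudes, it recovers $\mathbf x$ from $\mathbf H\mathbf x$ with probability $1-N^{-\omega(1)}$.*

*Proof.* See Appendix C. ∎

The decoder searches small cells exhaustively and then repairs the failures, as in concatenated codes [11] and tensor Reed–Muller decoding [12]. Failures here can fill entire slices, so the repair recurses on the number of modes.

## IV. Theoretical Analysis of SBL and KroSBL

Let $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. The SBL cost is
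$$\mathcal L(\boldsymbol\gamma)=\log\det\boldsymbol\Sigma_{\boldsymbol\gamma}+\mathbf y^{\mathsf H}\boldsymbol\Sigma_{\boldsymbol\gamma}^{-1}\mathbf y,\qquad \boldsymbol\Sigma_{\boldsymbol\gamma}=\sigma^2\mathbf I+\mathbf H\operatorname{diag}(\boldsymbol\gamma)\mathbf H^{\mathsf H}.$$
Classical SBL minimizes $\mathcal L$ over $\boldsymbol\gamma\ge0$. KroSBL minimizes it over $\mathcal K=\{\otimes_i\boldsymbol\gamma_i:\boldsymbol\gamma_i\ge0\}$.

### A. Stable recovery by the global minimizer

Noise calls for a quantitative version of the URP. For $\|\mathbf G\|\le1$ and $\lambda>0$, define
$$D_\lambda(T;\mathbf G)=\lambda|T|-\log\det\big(\mathbf I+(e^\lambda-1)\mathbf G_T^{\mathsf H}\mathbf G_T\big).$$
Consider a sequence of possibly random $M\times N$ matrices $\mathbf G$ with $\|\mathbf G\|\le1$ and $M/N\to R^*>0$. We call it *regular* if, for every $q<R^*$ and an independent Bernoulli($q$) subset $B$,
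$$\sup_{\lambda>0}\ \limsup_{N\to\infty}\frac1N\mathbb ED_\lambda(B;\mathbf G)<\infty.$$

**Proposition 2.** *The following sequences are regular: (i) matrices with i.i.d. $\mathcal N(0,1)$ entries, divided by their norm; (ii) the steering matrices $[N^{-1/2}\omega^{mn}]_{0\le m<M,\,n\in[N]}$, where $\omega=\exp(2\pi\sqrt{-1}/N)$.*

*Proof.* See Appendix D. ∎

Up to scaling and row signs, (ii) is the uniform linear array dictionary of [1]. For $R^*<1$ its neighboring columns remain correlated as $N$ grows, and we impose no separation on the support.

Let $\mathbf b$ be the indicator vector of $S$. Put $\Lambda=\log(1+\sigma^{-2})$ and $\tau=\Lambda^{-1/2}$. Given an estimate $\hat{\boldsymbol\gamma}$, define
$$\hat S=\{\alpha:\hat\gamma_\alpha>\sigma\},\qquad \hat{\mathbf x}_{\hat S}=(\mathbf H_{\hat S}^{\mathsf H}\mathbf H_{\hat S}+\tau\mathbf I)^{-1}\mathbf H_{\hat S}^{\mathsf H}\mathbf y,$$
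with $\hat{\mathbf x}$ zero outside $\hat S$.

**Theorem 4.** *Fix a graded or layered model with Gaussian amplitudes. Let $N_i=N\to\infty$, and let $\mathbf R$ converge to a strictly feasible $\mathbf R^*$. Assume that the factors are regular, and that $\mathbf H$, $\mathbf x$ and $\mathbf n$ are independent. There are constants $C,\sigma_0>0$ such that, for every fixed $\sigma\in(0,\sigma_0]$, any estimate $\hat{\boldsymbol\gamma}\ge0$ with $\mathcal L(\hat{\boldsymbol\gamma})\le\mathcal L(\mathbf b)$ satisfies*
$$\limsup_{N\to\infty}\frac{\mathbb E|\hat S\triangle S|}{\bar N}\le\frac{C\log\Lambda}{\Lambda},\qquad \limsup_{N\to\infty}\frac{\mathbb E\|\hat{\mathbf x}-\mathbf x\|_2^2}{\bar N}\le\frac C{\log\Lambda}.$$

*Proof.* See Appendix E. ∎

The theorem applies to a global minimizer of classical SBL. For Kronecker supports it also applies to a global minimizer of KroSBL, since then $\mathbf b\in\mathcal K$. The bounds decay slowly as $\sigma\to0$, but they do not depend on the dimension. By Theorem 2(b), no estimator of $\mathbf x$ has such a guarantee outside the region. We do not claim that expectation-maximization finds a global minimizer.

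### B. Local minima of the two costs

In the setting of Theorem 4, the Kronecker prior cannot enlarge the region in which $\mathbf x$ is recoverable. The next result confirms, in the worst case, the advantage proposed in [1].

**Theorem 5.** *(a) For all $\mathbf H$, $\mathbf y$ and $\sigma>0$, the cost $\mathcal L$ has at most $(8I\bar M)^{\sum_iN_i}$ strict local minima on $\mathcal K$.*

*(b) For all $I\ge2$ and $m\ge1$, there are URP factors of size $5m\times6m$ and a vector $\mathbf x=\otimes_i\mathbf x_i$ with $\|\mathbf x_i\|_0=4m$ such that the following holds. For $\mathbf y=\mathbf H\mathbf x$ and all sufficiently small $\sigma>0$, the cost $\mathcal L$ has at least $2^{(4m)^I/4}$ strict local minima on $\{\boldsymbol\gamma\ge0\}$.*

*Proof.* See Appendix F. ∎

## V. Conclusion

Kronecker dictionaries lack the URP, but URP factors suffice to attain the interior of the optimal region for graded and layered supports. With regular factors and Gaussian amplitudes, the global SBL minimizer attains it stably. With designed factors, noiseless decoding takes almost linear time. Open questions include the behavior on the boundary, nonmonotone profiles $W$, the optimal dependence on $\sigma$, and a decoder that is both fast and stable throughout the region.

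## Appendix A: Proof of Proposition 1

*Graded supports.* Let $W_0$ be the indicator of $[\mathbf 0,\mathbf r]$, and put $W_t=(1-t)W_0+tW$. Using independent uniform variables $\theta_\alpha$, set $S_t=\{\alpha:\theta_\alpha<W_t(U(\alpha))\}$. Then $S_0$ has the law of $B(\mathbf r)$, and $S_1$ has the law of $S$.

Given the levels, the expectation of $f(S_t)$ is multilinear in the inclusion probabilities. Since each $U(\alpha)$ is uniform on the cube,
$$\frac d{dt}\mathbb Ef(S_t)=\int(W-W_0)g_t,\qquad g_t(\mathbf u)=\sum_\alpha\mathbb E[\partial_\alpha f(S_t)\mid U(\alpha)=\mathbf u].$$
Because $W_t$ is nonincreasing, lowering the $I$ levels in $U(\alpha)$, with all other variables fixed, can only enlarge $S_t$. By supermodularity, $g_t$ is nonincreasing, so its superlevel sets are lower sets. Also, $0\le g_t\le L\bar N$. Hence
$$\int(W-W_0)g_t=\int_0^{L\bar N}\Big(\int_{\{g_t>s\}}(W-W_0)\Big)ds\le L\bar N\Delta(\mathbf r).$$
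Integrating over $t$ proves (4).

*Layered supports.* We first distribute each $p_J$ among the modes in $J$. Consider a network with the following arcs:

- source $\to J$, with capacity $-\log p_J$;
- $J\to i$ for $i\in J$, with infinite capacity;
- $i\to$ sink, with capacity $-\log r_i$.

In a finite cut, let $A$ be the set of modes on the sink side. Every $J$ meeting $A$ is then on the sink side, so the capacity is at least $-\log r_{[I]}+\log(r_A/\pi_A)$. By the max-flow min-cut theorem, some flow has value at least $-\log r_{[I]}+\log\min_A(r_A/\pi_A)$.

Add the unused supply of each $J$ to one of its outgoing arcs, and write the resulting arc values as $-\log p_{J,i}$. Then $\prod_{i\in J}p_{J,i}=p_J$. Put $\tilde r_i=\prod_{J\ni i}p_{J,i}$. The original flow through mode $i$ is at most $\min\{-\log\tilde r_i,-\log r_i\}$, so
$$\prod_i\tilde r_i=\pi_{[I]},\qquad\prod_i\min\{1,r_i/\tilde r_i\}\ge\min_A\frac{r_A}{\pi_A}.\tag{7}$$

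Next we use the sampling inequality of [13]. If $g$ is supermodular on $\{0,1\}^n$ and $\boldsymbol\xi$ has i.i.d. Bernoulli($p$) entries, then
$$\mathbb Eg(\boldsymbol\xi)\le(1-p)g(\mathbf 0)+pg(\mathbf 1).\tag{8}$$
Indeed, telescoping gives $g(\boldsymbol\xi)-g(\mathbf 0)\le\sum_j\xi_j[g(\mathbf 1_{[j]})-g(\mathbf 1_{[j-1]})]$.

Write $\xi^J=\prod_{i\in J}\xi^{J,i}$ with independent Bernoulli($p_{J,i}$) arrays; a two-factor splitting of this kind appears in [9]. Fix all arrays except $\xi^{J,i}$. Then $S$ is a union of disjoint sets, one for each entry of this array that equals one. Thus $f(S)$ is supermodular in the array.

For each $n\in[N_i]$ in turn, replace all entries with $\alpha_i=n$ by one common Bernoulli($p_{J,i}$) variable. By (8), this does not decrease $\mathbb Ef(S)$. After every array has been treated, the support has the law of $B(\tilde{\mathbf r})$. Hence $\mathbb Ef(S)\le\mathbb Ef(B(\tilde{\mathbf r}))$.

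The graded support $B(\tilde{\mathbf r})$ has deficiency at most $\operatorname{vol}([\mathbf 0,\tilde{\mathbf r}]\setminus[\mathbf 0,\mathbf r])$ at $\mathbf r$. By (7), this is at most the quantity $\Delta(\mathbf r)$ in (3). The graded case now gives (4).

*Proof of (5).* Put $\mathbf s=(1-\epsilon)\mathbf r$ and $\mathbf q=(1-\epsilon/2)\mathbf r$. Applying (4) to $f(\cdot\cup Z)$ gives $\mathbb Ef(S\cup Z)\le\mathbb Ef(B(\mathbf s)\cup Z)$. The set $B(\mathbf s)\cup Z$ is graded, with profile $1$ on $[\mathbf 0,\mathbf s]$ and $\zeta$ elsewhere.

Consider the map that fixes each coordinate $u_i\le s_i$ and sends each $u_i>s_i$ to $s_i+(\epsilon r_i/2)(u_i-s_i)$. It is injective, does not increase any coordinate, and has Jacobian at least $\zeta$. For a lower set $\Omega$, it sends $\Omega\setminus[\mathbf 0,\mathbf s]$ into $(\Omega\cap[\mathbf 0,\mathbf q])\setminus[\mathbf 0,\mathbf s]$. Therefore
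$$\operatorname{vol}(\Omega\cap[\mathbf 0,\mathbf s])+\zeta\operatorname{vol}(\Omega\setminus[\mathbf 0,\mathbf s])\le\operatorname{vol}(\Omega\cap[\mathbf 0,\mathbf q]).$$
So $B(\mathbf s)\cup Z$ has zero deficiency at $\mathbf q$, and (4) yields (5). ∎

## Appendix B: Proofs of Theorems 1 and 2

We first record how generic amplitudes are used.

**Lemma 1.** *Let the amplitudes be generic, and let $\mathbf G$ be a fixed matrix with columns indexed by a fixed $X\subseteq\mathcal G$. Almost surely, every $T\subseteq X$ with $\mathbf G\mathbf x_X\in\operatorname{span}\mathbf G_T$ satisfies $\operatorname{span}\mathbf G_{S\cap X}\subseteq\operatorname{span}\mathbf G_T$.*

*Proof.* Given $S$, each of the finitely many $T$ violating the conclusion confines $\mathbf x_S$ to a proper subspace. ∎

*Upper bound in Theorem 1.* The function $\nu$ is supermodular with increments in $[0,1]$. For $B=B(\mathbf R)$, the size $|B_i|$ has mean $M_i$ and variance at most $M_i$. Hence
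$$\mathbb E(M_i-|B_i|)_+\le\sqrt{M_i}/2.\tag{9}$$
The URP gives $\operatorname{rank}\mathbf H_B=\prod_i\min\{|B_i|,M_i\}$, so
$$\mathbb E\nu(B)\le\bar M-\prod_i\big(M_i-\sqrt{M_i}/2\big)\le\eta\bar M.$$
Now apply (4).

*Lower bound for graded supports.* Fix a lower set $\Omega$, and put $T=\{\alpha:U(\alpha)\in\Omega\}$ and $B=\{\alpha:U(\alpha)\in[\mathbf 0,\mathbf R]\}$. Relabel each mode in increasing order of level. Then $T$ is closed under decreasing coordinates, and each $B_i$ is an initial segment.

By a QR factorization, we may take each $\mathbf H_i$ to be upper triangular without changing any rank. Column $\alpha$ is then supported on the rows $\beta\le\alpha$ in $Q=\prod_i[M_i]$. Consequently,
$$\operatorname{rank}\mathbf H_T\le|T\cap Q|\le|T\cap B|+|Q\setminus B|.$$
By (9), $\mathbb E|Q\setminus B|\le\eta\bar M$. Since $\nu(S)\ge\nu(S\cap T)\ge|S\cap T|-\operatorname{rank}\mathbf H_T$, we get
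$$\mathbb E\nu(S)\ge\bar N\int_\Omega W-\bar N\operatorname{vol}(\Omega\cap[\mathbf 0,\mathbf R])-\eta\bar M.$$
Take the supremum over $\Omega$.

*Lower bound for layered supports.* Fix $A\subseteq[I]$. The columns sharing a value of $\alpha_{A^c}$ span at most $M_A$ dimensions. There are $N_{A^c}$ such slices. A slice meets $S$ only if all its layers $J\subseteq A^c$ are on, which has probability $\pi_{[I]}/\pi_A$. Thus $\mathbb E\operatorname{rank}\mathbf H_S\le\bar N\pi_{[I]}R_A/\pi_A$. As $\mathbb E|S|=\bar N\pi_{[I]}$, we obtain $\mathbb E\nu(S)\ge\bar N\Delta(\mathbf R)$.

*Theorem 2(a).* Let $\mathbf q=(1-\epsilon/2)\mathbf R$ and $B=B(\mathbf q)$. By the URP, $\nu(B)\le|B|\sum_i1\{|B_i|>M_i\}$. The Chernoff bound gives
$$\mathbb E\big[|B_i|\,1\{|B_i|>M_i\}\big]=N_iq_i\,\mathbb P\{\operatorname{Bin}(N_i-1,q_i)\ge M_i\}\le M_ie^{-\epsilon^2M_i/8}.$$
By (5), with $\zeta=(\epsilon/2)^I\bar M/\bar N$, we have $\mathbb E\nu(S\cup Z)\le\bar M\sum_ie^{-\epsilon^2M_i/8}$.

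If $S$ is not identifiable, some $\alpha$ determined by $S$ has $\nu(S\cup\{\alpha\})\ge1$. This $\alpha$ lies in $Z$ with probability $\zeta$. The failure probability is therefore at most $\mathbb E\nu(S\cup Z)/\zeta$, which proves (6).

Now suppose that $S$ is identifiable and $\mathbf H\mathbf z=\mathbf H\mathbf x$, where $\mathbf z$ has support $T$ with $|T|\le|S|$. Lemma 1 and a dimension count give $\operatorname{span}\mathbf H_T=\operatorname{span}\mathbf H_S$. Identifiability forces $T\subseteq S$, and then $\mathbf z=\mathbf x$.

*Theorem 2(b).* Given $S$, the projection of $\mathbf x_S$ onto $\ker\mathbf H_S$ is a standard Gaussian vector of dimension $\nu(S)$, independent of $\mathbf y$. The mean squared error is thus at least $\mathbb E\nu(S)$, and Theorem 1 applies. ∎

## Appendix C: Proof of Theorem 3

*Construction.* Put $n=\lceil(\log\log N)^2\rceil$, $s=\lceil\log N\rceil$ and $g=s^2$. Let $\mathbf G_i$ be the $\lceil R_i^*n\rceil\times n$ Vandermonde matrix with nodes $1,\dots,n$. Let $\mathbf G_0$ be the $Ins\times ng$ Vandermonde matrix with nodes $1,\dots,ng$. For large $N$, all of these have the URP. Set
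$$\mathbf F_i=\begin{bmatrix}\mathbf I_g\otimes\mathbf G_i\\ \mathbf G_0\end{bmatrix},$$
and let $\mathbf H_i$ consist of the first $N$ columns of $\mathbf I_{\lceil N/(ng)\rceil}\otimes\mathbf F_i$. Then $M_i/N\to R_i^*$.

After padding $\mathbf x$ with zeros, the problem splits into *tiles* of side $ng$, each measured by $\otimes_i\mathbf F_i$. Each side of a tile consists of $g$ *groups* of $n$ indices.

A *slice* of a tile has a set $A$ of free modes, with the other coordinates fixed. A *cell* of the slice is a product of one group from each free mode. It is *bad* if the support inside it is not identifiable for $\otimes_{i\in A}\mathbf G_i$. Two cells are *separated* if they use different groups in every free mode.

*Few separated cells are bad.* Choose $\epsilon$ such that $\mathbf r=(1-\epsilon)\mathbf R^*$ has $\Delta(\mathbf r)=0$. Enlarging the support can only create bad cells, so for this estimate we extend the random model to the padded grid. Fix a slice with $A\ne\emptyset$.

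For a layered model, discard the layers disjoint from $A$. This enlarges the support on the slice to a layered model with the same numbers $\pi_{A'}$ for $A'\subseteq A$.

For a graded model, condition on the levels $\mathbf v$ of the fixed coordinates, which are almost surely positive. The slice has profile $W(\cdot,\mathbf v)$. For every lower set $\Omega\subseteq[0,1]^A$,
$$\int_\Omega W(\cdot,\mathbf v)\le\frac1{\operatorname{vol}[\mathbf 0,\mathbf v]}\int_{\Omega\times[\mathbf 0,\mathbf v]}W\le\operatorname{vol}\Big(\Omega\cap\prod_{i\in A}[0,r_i]\Big).$$

In both cases, the slice model has zero deficiency at $(r_i)_{i\in A}$. By Theorem 2(a), each cell is bad with probability at most $e^{-cn}$, for some $c>0$ and all large $N$.

Pairwise separated cells depend on disjoint sets of independent variables. There are at most $(4N)^I$ slices. The probability that some slice contains $s$ pairwise separated bad cells is therefore at most
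$$(4N)^I(g^Ie^{-cn})^s=N^{-\omega(1)}.$$
Assume from now on that no slice does.

*Decoding a cell.* Given the measurements of a cell under $\otimes_{i\in A}\mathbf G_i$, search for an identifiable set whose span contains them, and return the corresponding coefficients. By Lemma 1, any such set almost surely contains the support in the cell. So the search returns the correct entries on cells that are not bad, and reports failure on bad cells. It costs $2^{n^I}n^{O(1)}=N^{o(1)}$ operations.

*Decoding a tile.* We define a recursive routine. Its input is a slice with free modes $A$, unions of groups $X_i$ for $i\in A$, and the measurements under $\otimes_{i\in A}\mathbf F_i'$ of the entries in $\prod_{i\in A}X_i$. The matrices satisfy two conditions:

1. Any set of at most $|A|ns$ columns of $\mathbf F_i'$ is independent.
2. The row space of $\mathbf F_i'$ contains the rows of $\mathbf G_i$ placed on each group in $X_i$.

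The initial call, with $\mathbf F_i'=\mathbf F_i$, satisfies both. If $A=\emptyset$, the measurement is the entry itself.

Otherwise, condition 2 lets us compute the measurements of every cell and attempt to decode it. Greedily choose a maximal family of pairwise separated bad cells. Let $E_i$ be the union of their groups in mode $i$, so that $|E_i|\le ns$. Partition the domain into the boxes
$$Y_{A'}=\prod_{i\in A'}E_i\times\prod_{i\in A\setminus A'}(X_i\setminus E_i),\qquad A'\subseteq A.$$
By maximality, $Y_\emptyset$ contains no bad cell and is already decoded.

Let $\mathbf P_i$ be the orthogonal projection onto the complement of the span of the columns $E_i$ of $\mathbf F_i'$. Treat the nonempty sets $A'$ in order of increasing size, as follows.

1. Subtract the contributions of the known boxes $Y_{A''}$ with $A''\subsetneq A'$.
2. Apply $\mathbf P_i$ in each mode $i\in A\setminus A'$. This annihilates every box with $A''\not\subseteq A'$, so only $Y_{A'}$ remains.
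3. In each mode $i\in A'$, apply a left inverse of the columns $E_i$ of $\mathbf F_i'$.
4. For each index in $\prod_{i\in A'}E_i$, recurse on the resulting slice. Its free modes are $A\setminus A'$, and its matrices are the columns $X_i\setminus E_i$ of $\mathbf P_i\mathbf F_i'$.

Condition 1 persists because $|E_i|\le ns$ and at least one free mode is removed. Condition 2 persists because the row space of $\mathbf P_i\mathbf F_i'$ consists of the vectors in the row space of $\mathbf F_i'$ that vanish on $E_i$.

The recursion has depth at most $I$. Its branching number and matrix sizes are polylogarithmic in $N$. Each tile therefore costs $N^{o(1)}$ operations, and the total is $\bar N^{1+o(1)}$. ∎

## Appendix D: Proof of Proposition 2

We begin with the basic properties of $D_\lambda$.

**Lemma 2.** *For matrices of norm at most one:*

*(a) $D_\lambda$ is supermodular with increments in $[0,\lambda]$.*

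*(b) $D_\lambda(T;\mathbf G)=\sum_j\phi_\lambda(s_j)$, where the $s_j$ are the eigenvalues of $\mathbf G_T^{\mathsf H}\mathbf G_T$ and $\phi_\lambda(s)=-\log(e^{-\lambda}+(1-e^{-\lambda})s)$. The function $\phi_\lambda(s)$ is nondecreasing in $\lambda$ and lies in $[0,\min\{\lambda,-\log s\}]$.*

*(c) If all $N_i=N$, then $D_\lambda(\prod_iB_i;\mathbf H)\le N^{I-1}\sum_iD_\lambda(B_i;\mathbf H_i)$.*

*Proof.* Put $\beta=e^\lambda-1$. Adding a column $\mathbf g$ increases the log-determinant by $\log(1+\beta\mathbf g^{\mathsf H}(\mathbf I+\beta\mathbf G_T\mathbf G_T^{\mathsf H})^{-1}\mathbf g)$. This lies in $[0,\lambda]$ and is nonincreasing in $T$, which proves (a). Part (b) is immediate.

For (c), put $c=e^{-\lambda}$. For $s,t\in[0,1]$,
$$c+(1-c)st-(c+(1-c)s)(c+(1-c)t)=c(1-c)(1-s)(1-t)\ge0.$$
Thus $\phi_\lambda(st)\le\phi_\lambda(s)+\phi_\lambda(t)$. The eigenvalues of a Kronecker product are the products of the eigenvalues of its factors, so (c) follows. ∎

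Since $D_\lambda\le\lambda N$, events of vanishing probability do not affect regularity.

*Gaussian matrices.* For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$ [15]. Since $q<R^*$, with probability tending to one all eigenvalues of the normalized Gram matrix on $B$ exceed a positive constant. Lemma 2(b) then gives $D_\lambda(B)\le CN$, with $C$ independent of $\lambda$.

*Steering matrices.* The rows are orthonormal, so $\|\mathbf G\|=1$. Put $R=M/N$, and assume $N\ge4$ and $|B|\le M$. We complete $B$ to a nearly equispaced set of size $M$.

Extend the indicator $b$ of $B$ periodically to $\mathbb Z$, and define
$$\beta_n=\max_{m\le n}\Big\{\lfloor Rm\rfloor+\sum_{m<t\le n}b_t\Big\}.$$
Since $|B|\le M$, the maximum is attained with $n-m<N$. We have $\beta_n=\max\{\beta_{n-1}+b_n,\lfloor Rn\rfloor\}$ and $\beta_{n+N}=\beta_n+M$. Hence $b'_n=\beta_n-\beta_{n-1}$ is the indicator of a set $B'\supseteq B$ of size $M$.

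The periodic sequence $F_n=\beta_n-Rn$ satisfies $b_n'=R+F_n-F_{n-1}$ and
$$-1<F_n\le\max_{0\le l<N}\sum_{n-l<t\le n}(b_t-R).$$
Put $d=R-q$. By Hoeffding's inequality, the right side exceeds $w>0$ with probability at most $e^{-4dw}\sum_{l\ge1}e^{-2d^2l}$. Therefore $\mathbb E[F_n^2\,1\{|B|\le M\}]\le C$.

Let $\mathbf K$ be the circulant matrix with kernel $\kappa(0)=-\log N$ and $\kappa(n)=\log(2\sin(\pi n/N))$ for $0<n<N$. Its rows sum to zero, because $\prod_{n=1}^{N-1}|1-\omega^n|=N$. Lemma 2 and the Vandermonde determinant give
$$D_\lambda(B)\le D_\lambda(B')\le-\log|\det\mathbf G_{B'}|^2=-\mathbf b'^{\mathsf T}\mathbf K\mathbf b'=-\sum_{n,n'\in[N]}F_nF_{n'}\,c(n-n'),$$
where $c(n)=2\kappa(n)-\kappa(n-1)-\kappa(n+1)$, with indices modulo $N$.

Concavity of $\log\sin$ gives $c(n)\ge0$ for $2\le n\le N-2$. Also, $c(\pm1)=\log(N\tan(\pi/N))>0$. Since $\sum_nc(n)=0$,
$$\sum_n|c(n)|=2|c(0)|=4\log(2N\sin(\pi/N))<8.$$
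Thus $D_\lambda(B)\le8\sum_{n\in[N]}F_n^2$, whose expectation is $O(N)$ uniformly in $\lambda$. ∎

## Appendix E: Proof of Theorem 4

The proof discretizes the hyperparameters, as is done for multiple measurement vectors in [14]. Throughout, $\sigma$ is small, $N$ is large depending on $\sigma$, and $C$ denotes constants independent of both.

Write $k=\mathbb E|S|$ and $D_\lambda(T)=D_\lambda(T;\mathbf H)$. Take $Z$ as in (5) with $\mathbf r=\mathbf R^*$, independent of all other variables. By (5), Lemma 2 and regularity,
$$\mathbb ED_\lambda(S\cup Z)\le C\bar N\qquad\text{for }0<\lambda\le\Lambda^2.\tag{10}$$

*Step 1: Log-determinant bounds.* Put $V(\boldsymbol\gamma)=\log\det(\boldsymbol\Sigma_{\boldsymbol\gamma}/\sigma^2)$ and $\ell(t)=\log(1+t/\sigma^2)$, so that $\ell(1)=\Lambda$. Since $\|\mathbf h_\alpha\|_2\le1$,
$$0\le\frac{\partial V}{\partial\gamma_\alpha}=\mathbf h_\alpha^{\mathsf H}\boldsymbol\Sigma_{\boldsymbol\gamma}^{-1}\mathbf h_\alpha\le\frac1{\sigma^2+\gamma_\alpha}.$$
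So $\sum_\alpha\ell(\gamma_\alpha)-V(\boldsymbol\gamma)$ is nondecreasing. It vanishes at $\mathbf 0$ and equals $D_\lambda(T)$ at $\sigma^2(e^\lambda-1)\mathbf 1_T$. Truncating $\boldsymbol\gamma$ at the latter vector gives
$$\sum_{\alpha\in T}\min\{\ell(\gamma_\alpha),\lambda\}-D_\lambda(T)\le V(\boldsymbol\gamma)\le\sum_\alpha\ell(\gamma_\alpha).\tag{11}$$

Given $(\mathbf H,S)$, we have $\mathbf y\sim\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma_{\mathbf b})$. The assumption $\mathcal L(\hat{\boldsymbol\gamma})\le\mathcal L(\mathbf b)$ therefore implies
$$\mathbb E\big[V(\hat{\boldsymbol\gamma})+\mathbf y^{\mathsf H}\boldsymbol\Sigma_{\hat{\boldsymbol\gamma}}^{-1}\mathbf y\big]\le k\Lambda+\bar N.\tag{12}$$

Let $X=\{\alpha:\ell(\hat\gamma_\alpha)>\Lambda^2\}$ and $a_\alpha=\min\{\ell(\hat\gamma_\alpha),\Lambda^2\}$. Apply (11) with $T=Z$ and $\lambda=\Lambda^2$. Since $Z$ is independent of $\hat{\boldsymbol\gamma}$, (10) and (12) give $\zeta\Lambda^2\mathbb E|X|\le k\Lambda+C\bar N$. Hence
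$$\Lambda\,\mathbb E|X|\le C\bar N.\tag{13}$$

*Step 2: Adding the true support barely changes $V$.* We claim that every random $\boldsymbol\gamma'\ge0$ that agrees with $\hat{\boldsymbol\gamma}$ outside $X$ satisfies
$$\mathbb E[V(\mathbf b+\boldsymbol\gamma')-V(\boldsymbol\gamma')]\le C\bar N\log\Lambda.\tag{14}$$

Consider patterns $g\in\{0,1,\dots,\lceil\Lambda^2\rceil,\infty\}^{\mathcal G}$. Let $\mathbf P_g$ be the limit of $\boldsymbol\Sigma_{\boldsymbol\gamma}^{-1}$ when $\ell(\gamma_\alpha)=g_\alpha$ at the finite entries and $\gamma_\alpha\to\infty$ at the others. For each fixed $g$, conditionally on $(\mathbf H,S)$,
$$\mathbb E\exp\big\{\log\det(\mathbf I+\boldsymbol\Sigma_{\mathbf b}\mathbf P_g/\Lambda)-\mathbf y^{\mathsf H}\mathbf P_g\mathbf y/\Lambda\big\}=1.$$
By Jensen's inequality, the maximum of the exponent over $g$ has expectation at most $\bar N\log(\Lambda^2+3)$.

Let $\hat g_\alpha=\lceil a_\alpha\rceil$ outside $X$ and $\hat g_\alpha=\infty$ on $X$. Then $\mathbf P_{\hat g}\preceq\boldsymbol\Sigma_{\hat{\boldsymbol\gamma}}^{-1}$, so (12) bounds the expected quadratic term by $2\bar N$. Removing the factor $1/\Lambda$ inside the determinant costs at most $\bar M\log\Lambda$. Therefore
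$$\mathbb E\log\det(\mathbf I+\boldsymbol\Sigma_{\mathbf b}\mathbf P_{\hat g})\le C\bar N\log\Lambda.\tag{15}$$

Obtain $\boldsymbol\gamma''$ from $\boldsymbol\gamma'$ by rounding the entries outside $X$ up according to $\hat g$. Then $\gamma_\alpha''\le3\gamma_\alpha'+2\sigma^2$. Since $\|\mathbf H\|\le1$, this gives $\boldsymbol\Sigma_{\boldsymbol\gamma''}\preceq3\boldsymbol\Sigma_{\boldsymbol\gamma'}$.

The matrix $\boldsymbol\Sigma_{\boldsymbol\gamma''}^{-1}-\mathbf P_{\hat g}$ is positive semidefinite, with rank at most $|X|$ and norm at most $\sigma^{-2}$. Also, $\|\boldsymbol\Sigma_{\mathbf b}\|\le1+\sigma^2$ and $\boldsymbol\Sigma_{\mathbf b+\boldsymbol\gamma'}\preceq\boldsymbol\Sigma_{\mathbf b}+\boldsymbol\Sigma_{\boldsymbol\gamma'}$. As $\log\det(\mathbf I+\cdot)$ is subadditive on positive semidefinite matrices,
$$\begin{aligned}V(\mathbf b+\boldsymbol\gamma')-V(\boldsymbol\gamma')&\le\log\det(\mathbf I+\boldsymbol\Sigma_{\mathbf b}\boldsymbol\Sigma_{\boldsymbol\gamma'}^{-1})\\&\le\bar M\log3+\log\det(\mathbf I+\boldsymbol\Sigma_{\mathbf b}\mathbf P_{\hat g})+|X|\log(1+e^\Lambda).\end{aligned}$$
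Now (13) and (15) prove (14).

*Step 3: The support error.* Taking $\boldsymbol\gamma'=\hat{\boldsymbol\gamma}$ in (14) and using (12) gives
$$\mathbb EV(\mathbf b+\hat{\boldsymbol\gamma})\le k\Lambda+C\bar N\log\Lambda.$$
Bound the left side from below by (11), with $T=S\cup Z$ and $\lambda=\Lambda^2$. Each $\alpha\in S$ contributes at least $\max\{\Lambda,a_\alpha\}$, and each $\alpha\in Z\setminus S$ contributes $a_\alpha$. With (10), this yields
$$\zeta\,\mathbb E\sum_\alpha(a_\alpha-\Lambda b_\alpha)_+\le C\bar N\log\Lambda.$$

Next, let $\boldsymbol\gamma'$ be $\hat{\boldsymbol\gamma}$ with the entries in $X$ set to zero. Then $V(\boldsymbol\gamma')\le\sum_\alpha a_\alpha$, while $V(\mathbf b+\boldsymbol\gamma')\ge\Lambda|S|-D_\Lambda(S)$. By (10) and (14),
$$\mathbb E\sum_\alpha(\Lambda b_\alpha-a_\alpha)\le C\bar N\log\Lambda.$$
Since $|t|=2t_+-t$, the last two bounds give $\mathbb E\sum_\alpha|a_\alpha-\Lambda b_\alpha|\le C\bar N\log\Lambda$.

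For small $\sigma$, we have $\ell(\sigma)\in[\Lambda/3,2\Lambda/3]$. So each element of $\hat S\triangle S$ contributes at least $\Lambda/3$ to this sum. Hence $\mathbb E|\hat S\triangle S|\le\delta\bar N$ with $\delta=C\log\Lambda/\Lambda\le1/2$, which is the first claim.

*Step 4: The estimation error.* For each $T\subseteq\mathcal G$, let $\mathbf 0\preceq\mathbf Q_T\preceq\mathbf I$ be a matrix determined by $(\mathbf H,S,T)$. Conditionally on $(\mathbf H,S)$, a Gaussian integral gives $\mathbb E\exp(\mathbf x^{\mathsf H}\mathbf Q_T\mathbf x/2)\le\exp(\operatorname{tr}\mathbf Q_T)$.

The weights $w(T)=\delta^{|T\triangle S|}(1-\delta)^{\bar N-|T\triangle S|}$ sum to one. Hence
$$\mathbb E\big[w(\hat S)\exp(\mathbf x^{\mathsf H}\mathbf Q_{\hat S}\mathbf x/2-\operatorname{tr}\mathbf Q_{\hat S})\big]\le1,$$
and Jensen's inequality gives
$$\mathbb E\,\mathbf x^{\mathsf H}\mathbf Q_{\hat S}\mathbf x\le2\,\mathbb E\operatorname{tr}\mathbf Q_{\hat S}+C\bar N\delta\log(1/\delta).\tag{16}$$

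Put $\mathbf A=\mathbf H_{\hat S}^{\mathsf H}\mathbf H_{\hat S}$. Substitute $\mathbf y=\mathbf H_{\hat S}\mathbf x_{\hat S}+\mathbf H_{S\setminus\hat S}\mathbf x_{S\setminus\hat S}+\mathbf n$ in the ridge estimate, and use $\|(\mathbf A+\tau\mathbf I)^{-1}\mathbf H_{\hat S}^{\mathsf H}\|\le1/(2\sqrt\tau)$. This gives
$$\|\hat{\mathbf x}-\mathbf x\|_2^2\le2\|\tau(\mathbf A+\tau\mathbf I)^{-1}\mathbf x_{\hat S}\|_2^2+\frac2\tau\big(\|\mathbf x_{S\setminus\hat S}\|_2^2+\|\mathbf n\|_2^2\big).$$
By (16), the second term has expectation $O(\bar N\Lambda^{-1/2}\log^2\Lambda)$.

For the first term, let $m$ be the number of eigenvalues of $\mathbf H_S^{\mathsf H}\mathbf H_S$ that are at most $\sqrt\tau$. Interlacing with the Gram matrix on $S\cup\hat S$ shows that $\mathbf A$ has at most $m+|\hat S\setminus S|$ such eigenvalues. Therefore
$$\operatorname{tr}\,\tau^2(\mathbf A+\tau\mathbf I)^{-2}\le\tau\bar N+m+|\hat S\setminus S|.$$
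With $e^{-\lambda}=\sqrt\tau$, Lemma 2(b) gives $m\log(1/(2\sqrt\tau))\le D_\lambda(S)$. So $\mathbb Em\le C\bar N/\log\Lambda$ by (10). A second use of (16) completes the proof. ∎

## Appendix F: Proof of Theorem 5

*Part (a).* Put $n=\sum_iN_i$. Map $\mathbb R^n$ onto $\mathcal K$ by $\Phi(\mathbf u)=\otimes_i\mathbf u_i^2$, with entrywise squares. Then $\mathcal L\circ\Phi=\log P+Q/P$ for real polynomials $P>0$ and $Q$ of degree at most $2I\bar M$. Its critical set is therefore defined by polynomial equations of degree at most $d=4I\bar M$. By Milnor's theorem [16], such a set has at most $d(2d-1)^{n-1}\le(8I\bar M)^n$ connected components.

Any two points of a component are joined within it by a piecewise smooth path, so $\mathcal L\circ\Phi$ is constant on each component. A strict local minimum on $\mathcal K$ has a preimage in some component. The image of that component is connected and has constant cost, so it consists of that minimum alone. Distinct strict local minima thus come from distinct components.

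*Part (b).* Given a dictionary and a data vector, call a column basis *trapping* if it has two properties. First, the coefficient vector $\mathbf z$ of the data has no zero entry. Second, the coefficient vector $\mathbf v$ of every other column satisfies
$$\sum_l|v_l/z_l|^2>\Big|\sum_lv_l/z_l\Big|^2.\tag{17}$$

Take $\mathbf F=[\mathbf I_5,-\mathbf 1_5]$ and data $\mathbf F\mathbf u$, where $\mathbf u=(2,3,-2,-3,0,0)^{\mathsf T}$. Omitting the first column gives $\mathbf z=(1,-4,-5,-2,-2)^{\mathsf T}$ and $\mathbf v=-\mathbf 1_5$, and (17) reads $1.6025>0.2025$. Omitting the third column gives the same values.

Hence $\mathbf I_m\otimes\mathbf F$, with signal $\mathbf x_I=\mathbf 1_m\otimes\mathbf u$, has at least $2^m$ trapping bases. The conditions are open and URP matrices are dense, so a nearby URP matrix $\mathbf H_I$ has them too. For $i<I$, choose any URP factor and any $\mathbf x_i$ with $4m$ nonzero entries.

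Let $\mathbf H'=\otimes_{i<I}\mathbf H_i$, and let $S'$ be the support of $\otimes_{i<I}\mathbf x_i$. Since $4m+1\le5m$, the set $S'$ is identifiable for $\mathbf H'$. Choose a trapping basis $T_j$ for each $j\in S'$, and put $T=\bigcup_{j\in S'}\{j\}\times T_j$. There are at least $2^{m(4m)^{I-1}}$ such sets $T$. It remains to show that each is the support of a strict local minimum.

The columns of $\mathbf H_T$ form a basis of $\mathcal W=\operatorname{span}(\mathbf H'_{S'})\otimes\mathbb C^{5m}$, and $\mathbf y=\mathbf H_T\mathbf z$ with no zero entry in $\mathbf z$. For $\boldsymbol\gamma$ supported on $T$, the cost equals, up to a term independent of $\boldsymbol\gamma$,
$$\log\det\mathbf E+\mathbf z^{\mathsf H}\mathbf E^{-1}\mathbf z,\qquad\mathbf E=\operatorname{diag}(\boldsymbol\gamma_T)+\sigma^2(\mathbf H_T^{\mathsf H}\mathbf H_T)^{-1}.$$
At $\sigma=0$, this has a minimum at $\gamma_\alpha=|z_\alpha|^2$ with positive definite Hessian. By the implicit function theorem, a nearby local minimum with positive definite Hessian exists for small $\sigma$.

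At that point, for $\alpha\notin T$,
$$\frac{\partial\mathcal L}{\partial\gamma_\alpha}=\mathbf h_\alpha^{\mathsf H}\boldsymbol\Sigma_{\boldsymbol\gamma}^{-1}\mathbf h_\alpha-|\mathbf h_\alpha^{\mathsf H}\boldsymbol\Sigma_{\boldsymbol\gamma}^{-1}\mathbf y|^2.$$
If $\mathbf h_\alpha\notin\mathcal W$, the first term diverges as $\sigma\to0$ and the second stays bounded. If $\mathbf h_\alpha\in\mathcal W$, then $\alpha=(j,n)$ with $j\in S'$, by identifiability. The derivative then converges to a positive multiple of the gap in (17) for $T_j$.

All these derivatives are therefore positive for small $\sigma$, so the point is a strict local minimum on $\{\boldsymbol\gamma\ge0\}$. ∎
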